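# Prediction with Advice of Metoffices and Simpletons: The Price of Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster announces a probability of rain together with a yes/no prediction, and the two must agree. Chernov and Vovk showed that he can have bounded square loss regret while his regret in the number of errors is $O(\sqrt{T\ln\ln T})$. We ask what the agreement costs. We show that the iterated logarithm cannot be removed, even by randomization, and find the optimal trade-off between the two regrets up to an additive $O(\sqrt T)$, with the exact dependence on the number of experts. An error regret bound is compatible with bounded square loss regret if and only if it passes Kolmogorov's integral test. For one yes/no expert and deterministic strategies, we find the price of every non-decreasing regret bound, including the leading constant.

## 1 Introduction

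The paper [5] ends with an example of prediction with expert advice under two loss functions. Learner is advised by $K$ Metoffices, who give probabilities of rain and are judged by the Brier (square) loss, and by $M$ Simpletons, who say 'rain' or 'no rain' and count errors. Learner gives predictions of both kinds, and must predict the outcome that he himself declares more probable. We call this requirement *coherence*. Theorem 12 of [5] bounds the Brier regret by $\frac12\ln(K+M)$ and the error regret by $O(\sqrt{T\ln(K+M)+T\ln\ln T})$, for all $T$ at once.

Without coherence the two tasks separate, and Learner can have bounded Brier regret together with error regret $O(\sqrt T)$. Moreover, a similar term $\ln\ln T$ in Theorem 8 of [5] is removed in Theorem 9 there. One might therefore expect coherence to be free. We show that it has a price, and compute it.

Put
$$\rho(a,\ell)=\frac{\sqrt{a+\ell}+\sqrt{\ell}}{\sqrt2}.$$
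Theorem 6 gives a coherent strategy whose Brier regret is at most $\frac12\ln(3K)$ and whose error regret is at most
$$\rho(\ln M,\ln\ln T)\sqrt T+6\sqrt T \tag{1}$$
for all $T\ge3$. Here $M$ can be replaced by the effective number of Simpletons. If Brier regret $\beta$ is allowed over $T$ steps, $\ln\ln T$ becomes $\ln\frac{\ln T}{\beta}$. Theorem 7 shows that for $M\le T^{1/5}$ nothing in this trade-off can be improved except the constant 6, even if Learner randomizes his probabilities.

For fixed $M$ we obtain finer results. Error regret $\psi(T)\sqrt T+O(1)$ is compatible with bounded Brier regret exactly when
$$\sum_{t=1}^\infty\frac{\psi(t)}{t}\,e^{-\psi(t)^2/2}<\infty \tag{2}$$
(Theorem 9). For one Simpleton and deterministic strategies, Theorem 10 gives the price of the bounds that fail this test. For example, never falling a full error behind the Simpleton costs Brier regret $(\frac14+o(1))\ln T$.

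Section 2 defines the game, and Section 3 collects the tools. The bounds are proved in Subsections 4.1–4.3 and compared with earlier work in Subsection 4.4.

## 2 Notation and Setup

The set of coherent predictions is
$$\Gamma=\{(p,d)\in[0,1]^2\mid d=0\text{ if }p<1/2,\ \ d=1\text{ if }p>1/2\}.$$
Here $p$ is Learner's probability of rain, and $d$ is the probability with which he says 'rain'.

**Protocol 1** Coherent prediction

**for** $t=1,2,\dots$ **do**

- Metoffice $k$ announces $q^k_t\in[0,1]$, $k=1,\dots,K$.
- Simpleton $m$ announces $b^m_t\in\{0,1\}$, $m=1,\dots,M$.
- Learner announces $(p_t,d_t)\in\Gamma$.
- Reality announces $\omega_t\in\{0,1\}$.

**end for**

Write $\zeta_t=1-2\omega_t$. The *Brier regret* and the *error regret* are
$$B^k_T=\sum_{t=1}^T\bigl((p_t-\omega_t)^2-(q^k_t-\omega_t)^2\bigr),$$
$$R^m_T=\sum_{t=1}^T\bigl(|d_t-\omega_t|-|b^m_t-\omega_t|\bigr)=\sum_{t=1}^T(d_t-b_t^m)\zeta_t .$$
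We omit the superscript when there is one expert of the given kind. Let $\mathrm E_p$ be the expectation over an outcome that equals 1 with probability $p$. Coherence implies
$$\mathrm E_p\,(d-b)\zeta=(d-b)(1-2p)\le0\qquad\text{for }(p,d)\in\Gamma,\ b\in\{0,1\}. \tag{3}$$

In Theorem 6 there may be countably many Simpletons, with positive weights $w_m$ of sum at most 1. Then $R^\epsilon_T$ denotes any value such that the Simpletons with $R^m_T\ge R_T^\epsilon$ have total weight at least $\epsilon$. Taking $w_m=\epsilon=1/M$ gives the regret to the best Simpleton.

A *data sequence* is a sequence of the experts' and Reality's moves. Strategies are deterministic unless stated otherwise. A *randomized strategy* chooses the pair $(p_t,d_t)\in\Gamma$ at random. For a fixed data sequence, $\bar B_T^k$, $\bar R^m_T$ and $s_t$ denote the expectations of $B^k_T$, $R^m_T$ and $d_t$ over this randomization. Thus $s_t$ is a function of the data announced before Learner's move at step $t$, and $\bar R^m_T=\sum_{t\le T}(s_t-b_t^m)\zeta_t$.

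We state lower bounds for $K=1$, and some of them for $M=1$. They extend to more experts by making experts identical.

## 3 Supermartingales and Random Walks

### 3.1 Defensive Forecasting

Let $F_t$ be a real function of the moves made in the first $t$ steps. We call $F$ a *supermartingale* if, for any history and any experts' moves at step $t$, the value $F_t$ is continuous in $(p_t,d_t)\in\Gamma$ and $\mathrm E_{p_t}F_t\le F_{t-1}$. Negative values are allowed. The next lemma is the case of the multivalued Levin lemma used in [5, Remark 6].

**Lemma 1.** *For any supermartingale $F$, Learner can guarantee $F_t\le F_0$ for all $t$.*

*Proof.* At step $t$, let $\Gamma_\omega$ be the set of moves for which $F_t\le F_{t-1}$ if the outcome is $\omega$. The sets $\Gamma_0$ and $\Gamma_1$ are closed. By the supermartingale inequality they cover $\Gamma$, and $(0,0)\in\Gamma_0$, $(1,1)\in\Gamma_1$. Since $\Gamma$ is connected, they have a common point. Learner plays it. □

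We use Hoeffding's lemma [2, Lemma A.1]: if $\xi$ has mean 0 and takes values in an interval of length $l$, then $\mathrm Ee^{\xi}\le e^{l^2/8}$.

**Lemma 2.** *(a) The process $Z_t=\frac1K\sum_k e^{2B^k_t}$ is a supermartingale.*

*(b) Let $X_t=\sum_{u\le t}2a_u(\omega_u-p_u)$, where either $a_u=1-2d_u$ for all $u$, or $a_u=1-2b^m_u$ for all $u$. Let $\mu$ be a measure on $(0,\infty)$ with $\int\min\{1,\eta^2\}\,\mu(d\eta)<\infty$. Then*
$$F_t=\int\bigl(\cosh(\eta X_t)\,e^{-\eta^2t/2}-1\bigr)\,\mu(d\eta) \tag{4}$$
*is a supermartingale with $F_0=0$.*

*Proof.* For (a), apply Hoeffding's lemma to
$$2(p-\omega)^2-2(q-\omega)^2=4(q-p)(\omega-p)-2(q-p)^2 .$$
For (b), the same lemma shows that $e^{\pm\eta X_t-\eta^2t/2}$ are supermartingales. Since $|X_t|\le2t$, the absolute value of the integrand is at most $\min\{1,\eta^2\}$ times a constant depending only on $t$. So the integral is finite and continuous in Learner's move. □

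Part (a) is known [17, 3]. Mixing over $\eta$ is classical [15], and subtracting 1 to allow an infinite measure $\mu$ is the device used for Squint [12].

### 3.2 Survival Functions

Let $S_t$ be the simple symmetric random walk started at 0. A *barrier* is a sequence of positive integers $A_0\le A_1\le\dots$. The walk *survives* until step $t$ if $S_u<A_u$ for all $u\le t$. Let $P_t$ be the probability of this event.

Call $f:\mathbb R\to[0,1]$ *admissible for $A$* if it vanishes on $[A,\infty)$, is concave on $(-\infty,A]$, and is linear between consecutive integers. Such a function is non-increasing. Given $f_n$ admissible for $A_n$, define $f_{n-1},\dots,f_0$ at the integers by
$$f_{t-1}(x)=\begin{cases}\frac12\bigl(f_t(x-1)+f_t(x+1)\bigr),&x<A_{t-1},\\ 0,&x\ge A_{t-1},\end{cases} \tag{5}$$
and interpolate linearly. Starting from $f_n(x)=\min\{1,(A_n-x)_+\}$ and letting $n\to\infty$, we get the *infinite-horizon* functions. At the integers they equal $\Pr(x+S_u<A_{t+u}\text{ for all }u\ge0)$.

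**Lemma 3.** *For finite or infinite horizon, each $f_t$ is admissible for $A_t$, and $-f_t(R^m_t)$ is a supermartingale.*

*Proof.* Suppose $f_t$ is admissible. Let $\hat f$ equal $f_t$ on $(-\infty,A_t]$ and be linear on $[A_t-1,\infty)$. Then $\hat f$ is concave and non-increasing, and $\hat f\le f_t$.

The function $h(x)=\frac12(\hat f(x-1)+\hat f(x+1))$ is concave and linear between integers. It agrees with $f_{t-1}$ at the integers $x<A_{t-1}$, and $h(A_{t-1})\ge h(A_t)=0$. So on $(-\infty,A_{t-1}]$ the function $f_{t-1}$ is obtained from $h$ by lowering the value at the last integer. Hence $f_{t-1}$ is admissible, and $f_{t-1}\le h$ on this half-line.

For $r\in[-1,1]$, concavity gives
$$f_t(x+r)\ge\hat f(x+r)\ge h(x)+\tfrac r2\bigl(\hat f(x+1)-\hat f(x-1)\bigr).$$
Take $r=(d-b)\zeta$. By (3), $\mathrm E_pf_t(x+r)\ge h(x)\ge f_{t-1}(x)$ for $x\le A_{t-1}$. For larger $x$ we have $f_{t-1}(x)=0$, and there is nothing to prove. All these properties pass to the limit $n\to\infty$. □

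**Lemma 4.** *(a) For any integer $L\ge0$, $\Pr(S_u<A_u+L\text{ for all }u\le t)\le(L+1)P_t$.*

*(b) Let $D$ be distributed as $A_t-S_t$ given survival until step $t$. Then $\mathrm E\min\{1,D/\mathrm ED\}\ge1/8$.*

*Proof.* (a) With probability $1/(L+1)$ the walk reaches $-L$ before $+1$. Suppose it does, and the walk restarted at that moment stays below $A_u+L$ for $t$ steps. Since the barrier is non-decreasing, the original walk then survives until step $t$. The strong Markov property gives the claim.

(b) Convolution with $(\frac12,\frac12)$ and restriction to an interval preserve log-concavity of sequences without internal zeros. So, given survival, the number of downward steps has a log-concave distribution.

Write $D=2N+r$, where $r\in\{1,2\}$ is fixed by parity. Then $N\ge0$ has a log-concave distribution, and hence a log-concave tail. Thus $\Pr(N\ge i+j)\le\Pr(N\ge i)\Pr(N\ge j)$. Summing over $i,j\ge0$ gives $\mathrm E(N+1)^2\le2(\mathrm E(N+1))^2$. As $N+1\le D\le2(N+1)$, we get $\mathrm ED^2\le8(\mathrm ED)^2$. It remains to use $\min\{1,y\}\ge y/4-y^2/64$ for $y\ge0$. □

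### 3.3 A Truthful Metoffice

The lower bounds for randomized strategies rest on one observation: if rain is more likely than not, Learner can say 'no rain' only by misreporting its probability.

**Lemma 5.** *Let the data sequence be random and independent of Learner's randomization. Suppose that $q_t=\frac12+\delta_t$ with $\delta_t\in[0,\frac12]$, and that $q_t$ is the conditional probability of $\omega_t=1$ given all data announced before $\omega_t$. Then*
$$\mathrm E\bar B_T\ge\sum_{t=1}^T\mathrm E\,(1-s_t)\delta_t^2 .$$

*Proof.* The conditional expectation of the Brier regret at step $t$ is $(p_t-q_t)^2$. If $d_t<1$ then $p_t\le1/2$, so $(p_t-q_t)^2\ge(1-d_t)\delta_t^2$. Take expectations. □

## 4 Loss Bounds

### 4.1 The Trade-off for Many Simpletons

**Theorem 6.** *(a) For any $\lambda\in(0,\frac12]$ there is a strategy guaranteeing, for all $T\ge1$, $k$ and $\epsilon\in(0,1]$,*
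$$B^k_T\le\tfrac12\ln(3K)+\tfrac\lambda2\ln T,\qquad R^\epsilon_T\le\Bigl(\rho\bigl(\ln\tfrac1\epsilon,\ln\tfrac1\lambda\bigr)+6\Bigr)\sqrt T .$$

*(b) There is a strategy guaranteeing, for all $T\ge3$, $k$ and $\epsilon\in(0,1]$,*
$$B^k_T\le\tfrac12\ln(3K),\qquad R^\epsilon_T\le\Bigl(\rho\bigl(\ln\tfrac1\epsilon,\ln\ln T\bigr)+6\Bigr)\sqrt T .$$

*Proof.* Let $X^0,F^0$ be the processes of Lemma 2(b) for $a_u=1-2d_u$, and let $X^m,F^m$ be those for $a_u=1-2b_u^m$. By (3), $(d-b)\zeta\le-2(d-b)(\omega-p)$. Hence
$$R^m_T\le\tfrac12(X^0_T-X^m_T). \tag{6}$$

Apply Lemma 1 to $Z+F^0+\sum_mw_mF^m$. The series converges uniformly at each step, so this is a supermartingale. Put
$$J(x)=\int(\cosh\eta x-1)e^{-\eta^2T/2}\mu(d\eta),\qquad H=\int(1-e^{-\eta^2T/2})\,\mu(d\eta).$$
At step $T$, expression (4) equals $J(X_T)-H$. So Learner guarantees
$$Z_T+J(X^0_T)+\sum_mw_mJ(X^m_T)\le1+2H, \tag{7}$$
and all terms on the left are non-negative.

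We take $\mu(d\eta)=h(\eta)\,d\eta/\eta$, with $h$ and a number $\ell$ chosen as follows.

- For (a), let $h(\eta)=\lambda\eta^{-2\lambda}$ and $\ell=\ln(1/\lambda)$. Then $2H=(T/2)^\lambda\int_0^\infty u^{-\lambda}e^{-u}du\le\sqrt\pi\,T^\lambda$, so $1+2H\le3T^\lambda$.
- For (b), let $h(\eta)=1/(2u\ln^2u)$ with $u=e+|\ln\eta|$, and $\ell=\ln\ln T$. Then $\mu$ has total mass 1, so $1+2H\le3$.

The bounds on $B^k_T$ follow from (7).

Next we show that, with $L=\ln(1/\epsilon)+\ell$,
$$\epsilon J(x)\le1+2H\quad\Longrightarrow\quad|x|\le(\sqrt{2L}+6)\sqrt T. \tag{8}$$
Suppose that the premise holds and $y=|x|/\sqrt T>\sqrt{2L}+6$. Restrict the integral $J(x)$ to $\eta=v/\sqrt T$ with $v\in[y-1,y]$. There $\cosh(vy)-1\ge e^{vy}/4$ and $vy-v^2/2\ge(y^2-1)/2$. Hence
$$J(x)\ge\frac{e^{y^2/2}}{7y}\min_{v\in[y-1,y]}h(v/\sqrt T).$$
In case (a) the minimum is at least $\lambda T^\lambda/y$. In case (b) we have $u\le e+\ln y+\frac12\ln T\le y\ln T$ and $\ln u\le\ln y+\ell\le y^2$, so the minimum is at least $1/(2y^5\ln T)$.

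In both cases the premise gives $e^{y^2/2}\le42y^6e^L$. But $L<(y-6)^2/2$, so $y^2/2-L>6y-18>\ln(42y^6)$, since $y\ge6$. This contradiction proves (8).

By (7), implication (8) applies to $X^0_T$ with $\epsilon=1$. Also by (7), some Simpleton with $R^m_T\ge R^\epsilon_T$ has $\epsilon J(X^m_T)\le1+2H$. For this Simpleton, (6) and (8) give the required bound. □

Fix $T$ and a budget $\beta$ with $\ln(3K)\le\beta\le\frac12\ln T$, and take $\lambda=\beta/\ln T$ in part (a). Then at all steps $t\le T$ the Brier regret is at most $\beta$, and the error regret is at most $\bigl(\rho(\ln M,\ln\frac{\ln T}\beta)+6\bigr)\sqrt t$. The next theorem gives the matching lower bound.

**Theorem 7.** *There is an absolute constant $T_0$ with the following property. Let $T\ge T_0$, $1\le M\le T^{1/5}$ and $1\le\beta\le\ln T$. Suppose that a randomized strategy has $\bar B_T\le\beta$ on every data sequence. Then for some data sequence, some $m$ and some $t\in[\sqrt T,T]$,*
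$$\bar R^m_t>\Bigl(\rho\bigl(\ln M,\ln\tfrac{\ln T}{\beta}\bigr)-44\Bigr)\sqrt t .$$

*Proof.* Write $a=\ln M$, $\ell=\ln\frac{\ln T}\beta$ and $\rho=\rho(a,\ell)$. Let $\theta=1$ if $M=1$, and $\theta=\frac12\bigl(1+\sqrt{\ell/(a+\ell)}\bigr)$ otherwise. For $M\ge2$ we have $\theta(1-\theta)=\frac{a}{4(a+\ell)}$. In both cases
$$\theta\sqrt{2\ell}+\sqrt{2a\theta(1-\theta)}=\rho. \tag{9}$$

Let $q_t=\frac12+\delta_t$ with $\delta_t=1/(4\sqrt t)$. Choose all $\omega_t$ and $b^m_t$ independently, with $\Pr(\omega_t=1)=q_t$ and $\Pr(b^m_t=0)=\theta$. Define
$$V_t=\sum_{u\le t}\zeta_u,\qquad Y^m_t=\sum_{u\le t}(1-b^m_u)\zeta_u,\qquad N_t=\sum_{u\le t}(1-s_u)(\zeta_u+2\delta_u).$$
Here $Y^m_t$ is the regret of always saying 'rain'. The process $N_t$ is a martingale, and
$$\bar R^m_t\ge Y^m_t-N_t,\qquad \mathrm EN_t^2\le I_t:=\sum_{u\le t}\mathrm E(1-s_u). \tag{10}$$

We claim that for large $T$ and all $t\in[\sqrt T,T]$,
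$$\Pr\bigl(\max_mY^m_t\ge(\rho-4)\sqrt t\bigr)\ge e^{-\ell}/30. \tag{11}$$
For $y\ge0$, the standard normal probability of $[y-1,y]$ is at least $0.24e^{-y^2/2}$. Let $\Xi$ be a sum of independent centred variables bounded by 2 in absolute value, with total variance $\sigma^2>0$. The Berry–Esseen theorem then gives
$$\Pr\bigl(\Xi\ge\sigma(y-1)\bigr)\ge0.24e^{-y^2/2}-2/\sigma. \tag{12}$$

The mean of $V_t$ is at least $-\sqrt t$, and its standard deviation lies in $[\sqrt t-1,\sqrt t]$. Also $e^{-\ell}\ge1/\ln T$ and $2\ell\le t$. By (12) with $y=\sqrt{2\ell}$, for large $T$,
$$\Pr\bigl(V_t\ge(\sqrt{2\ell}-3)\sqrt t\bigr)\ge e^{-\ell}/5 .$$
This proves (11) for $M=1$.

Now let $M\ge2$. Given the outcomes, the variables $Y^m_t-\theta V_t$ are independent sums of the kind in (12), with $\sigma^2=\theta(1-\theta)t$. Here $2/\sigma=O(T^{-1/4}\sqrt{\ln\ln T})$, which is below $0.04/M$ for large $T$. So each of these variables is at least $\sigma(\sqrt{2a}-1)$ with probability at least $1/(5M)$. At least one of them is that large with probability at least $1-e^{-1/5}>1/6$. Together with (9), this proves (11).

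Suppose the conclusion of the theorem fails. By (10) and (11), for every $t\in[\sqrt T,T]$ we have $N_t\ge40\sqrt t$ with probability at least $e^{-\ell}/30$. Hence $I_t\ge\frac{160}3te^{-\ell}$. Lemma 5 and summation by parts give
$$\beta\ge\frac1{16}\sum_{t=1}^T\frac{I_t-I_{t-1}}t\ge\frac1{16}\sum_{t=1}^T\frac{I_t}{t(t+1)}\ge\frac{10}3e^{-\ell}\sum_{\sqrt T\le t\le T}\frac1{t+1}.$$
For large $T$ the last sum is at least $\frac13\ln T$. So $\beta\ge\frac{10}9\beta$, a contradiction. □

### 4.2 An Integral Test

For fixed $M$ and bounded Brier regret, Theorems 6 and 7 identify the leading term of the error regret as $\sqrt{2T\ln\ln T}$. To find the exact boundary, we let the Metoffice move further from $1/2$ when Learner's error regret approaches its limit.

**Theorem 8.** *There is an absolute constant $\gamma>0$ with the following property. Let $\psi\ge1$ be non-decreasing and let $L\ge0$. Suppose that a randomized strategy for $K=M=1$ has $\bar R_t\le\psi(t)\sqrt t+L$ for all $t\le T$ on every data sequence. Then on some data sequence*
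$$\bar B_T\ge\gamma\sum_{t=1}^T\frac{\psi(t)}te^{-\psi(t)^2/2}-L-1 .$$

*Proof.* Below, $C$ denotes absolute constants, which may change from line to line. A small absolute constant $\alpha\in(0,1)$ is chosen after all of them.

Put $\kappa_t=\alpha\psi(t)e^{-\psi(t)^2/2}$, which is a non-increasing sequence, and
$$G_t(x)=\int_0^1(e^{\eta x}-1)e^{-\eta^2t/2}\,\frac{d\eta}\eta .$$
For $t\ge1$, $z\ge1$, $x\le z\sqrt t$ and $1\le j\le4$, the derivatives of $G_t$ satisfy
$$0\le G_t^{(j)}(x)\le t^{-j/2}\int_0^\infty v^{j-1}e^{vz-v^2/2}dv\le Ct^{-j/2}z^{j-1}e^{z^2/2}. \tag{13}$$

*The data.* The Simpleton always predicts 0. Let $x_t=\bar R_t-L$, so that $x_t=x_{t-1}+s_t\zeta_t$. This is a function of the data only. The Metoffice announces $q_t=\frac12+\delta_t$, where
$$\delta_t=\sqrt{2\kappa_tG_t''(x_{t-1})},$$
and $\omega_t=1$ with probability $q_t$.

Put $z_t=\max\{1,x_{t-1}/\sqrt t\}$. Then $z_t\le\psi(t)$ and $z_t\le\sqrt t$. The first inequality gives
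$$\kappa_t\le\alpha z_te^{-z_t^2/2}. \tag{14}$$
By (13) and (14), $\delta_t^2\le C\alpha z_t^2/t\le C\alpha\le1/4$. So $q_t$ is a probability.

The process $x_t$ is a supermartingale in the usual probabilistic sense, with $x_0\le0$ and increments in $[-1,1]$. For any such process, Pinelis's inequality [14] states that $\Pr(x_t\ge u\sqrt t)$ is at most $5.7$ times the standard normal tail at $u$. Hence, for $u>0$,
$$\Pr(x_t\ge u\sqrt t)\le3\min\{1,1/u\}\,e^{-u^2/2}. \tag{15}$$
The same bound holds for $\Pr(z_t\ge u)$ when $u>1$.

*One step.* For $\eta\in(0,1]$, the conditional expectation of $e^{\eta s_t\zeta_t}$ is
$$\cosh(\eta s_t)-2\delta_t\sinh(\eta s_t)\ge e^{\eta^2/2}-\eta^4-2(1-s_t)\eta^2-4\delta_t\eta .$$
Here we used $\sinh\eta\le2\eta$ and $\cosh\eta\ge e^{\eta^2/2}-\eta^4$. Also,
$$\int_0^1(e^{\eta^2/2}-1)e^{-\eta^2t/2}\,\frac{d\eta}\eta\ge\frac{1-e^{-t/2}}{2t}\ge\frac1{6t}.$$
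Let $g_t=\mathrm EG_t(x_t)$. The last two displays and the definition of $\delta_t$ give
$$\kappa_t(g_t-g_{t-1})+\mathrm E(1-s_t)\delta_t^2\ \ge\ \kappa_t\Bigl(\frac1{6t}-\mathrm EG_t^{(4)}(x_{t-1})-4\,\mathrm E\,\delta_tG_t'(x_{t-1})\Bigr). \tag{16}$$

By (13)–(15),
$$\kappa_t\,\mathrm EG^{(4)}_t(x_{t-1})\le C\alpha\,\mathrm Ez_t^4/t^2\le C\alpha/t^2 .$$
By (13), $\delta_tG'_t(x_{t-1})\le C\sqrt{\kappa_t}\,z_t^{1/2}e^{3z_t^2/4}/t$. Integrating the tail bound (15), we get
$$\mathrm E\,z_t^{1/2}e^{3z_t^2/4}\le C+C\int_1^{\psi(t)}u^{1/2}e^{u^2/4}du\le C\psi(t)^{-1/2}e^{\psi(t)^2/4}.$$
Therefore $4\,\mathrm E\,\delta_tG'_t(x_{t-1})\le C\sqrt\alpha/t\le1/(12t)$. So the right-hand side of (16) is at least $\kappa_t/(12t)-C\alpha/t^2$.

*Summation.* The function $G_t$ is increasing and $G_t(0)=0$. So for $1\le t\le T$, (13) and (15) give
$$g_t\le C\int_0^{\psi(t)}e^{u^2/2}\Pr(x_t\ge u\sqrt t)\,du\le C\psi(t)\le C\sqrt{\alpha/\kappa_t}.$$
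The last step uses the boundedness of $z^3e^{-z^2/2}$. Also $g_0=G_0(-L)\ge-L$. Redefining $\kappa_{T+1}$ as 0, we obtain
$$\sum_{t=1}^T\kappa_t(g_t-g_{t-1})\le\kappa_1L+C\sqrt\alpha\sum_{t=1}^T\frac{\kappa_t-\kappa_{t+1}}{\sqrt{\kappa_t}}\le L+C\sqrt{\alpha\kappa_1}\le L+C\alpha .$$
Now sum (16) and apply Lemma 5:
$$\mathrm E\bar B_T\ge\sum_{t=1}^T\frac{\kappa_t}{12t}-L-C\alpha .$$
For small $\alpha$ this proves the theorem with $\gamma=\alpha/12$. □

In particular, error regret $O(\sqrt T)$ forces Brier regret $\Omega(\ln T)$. By Theorem 6(a), this order is attained.

**Theorem 9.** *Let $K,M\ge1$ be finite, and let $\psi\ge1$ be non-decreasing. The following are equivalent, where $O(1)$ denotes constants independent of $T$ and of the data.*

1. *The series (2) converges.*
2. *Some strategy guarantees $B^k_T\le\frac12\ln(2K)$ and $R^m_T\le\psi(T)\sqrt T+O(1)$ for all $T,k,m$.*
3. *Some randomized strategy guarantees $\bar B^k_T\le O(1)$ and $\bar R^m_T\le\psi(T)\sqrt T+O(1)$ for all $T,k,m$.*

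*Proof.* Clearly 2 implies 3, and 3 implies 1 by Theorem 8.

Assume 1. The Kolmogorov–Erdős test [8] states that under (2), almost surely $S_t>\psi(t)\sqrt t$ for only finitely many $t$. Take the barrier $A_0=L$, $A_t=\lfloor\psi(t)\sqrt t\rfloor+L$. For a large integer $L$, its infinite-horizon functions satisfy $f_0(0)\ge1-\frac1{2M}$. By Lemmas 1–3, Learner can guarantee
$$\tfrac12Z_t+\sum_{m=1}^M\bigl(1-f_t(R^m_t)\bigr)\le1 .$$
Thus $Z_t\le2$. Since $Z_t>0$, also $f_t(R^m_t)>0$, and so $R^m_t<A_t$. □

**Remark 1.** For example, error regret $\sqrt{T(2\ln\ln T+c\ln\ln\ln T)}$ for all large $T$ is compatible with bounded Brier regret if and only if $c>3$.

### 4.3 The Exact Price for One Simpleton

With one Simpleton, Learner can have zero error regret by copying him. Every barrier is therefore attainable, and we can ask what it costs. Let $U_T=-\ln P_T$, where $P_T$ is the survival probability of Subsection 3.2.

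**Theorem 10.** *Let $M=1$, and let $(A_t)$ be any barrier.*

*(a) There is a strategy guaranteeing, for all $T$ and $k$,*
$$R_T<A_T,\qquad B^k_T\le\tfrac12\ln K+\tfrac12U_T+3\sqrt{U_T}+3 .$$

*(b) If a deterministic strategy guarantees $R_t<A_t$ for all $t\le T$, then on some data sequence*
$$B_T\ge\tfrac12U_T-\tfrac14\ln(1+U_T)-\tfrac12 .$$

*Proof.* (a) Let $T_j$ be the first $t$ with $U_t\ge j^2$, so that $T_0=0$. If there is no such $t$, put $T_j=\infty$ and $P_\infty=\lim_tP_t$, and end the sequence there. A downward step never kills the walk, so $U_{t+1}\le U_t+\ln2$. Hence the $T_j$ increase strictly, and $P_{T_j}\ge e^{-j^2-1}$.

For finite $T_j$, let $m_j$ be the mean of $A_{T_j}-S_{T_j}$ given survival until step $T_j$, and put
$$g_j(x)=\min\{1,(A_{T_j}-x)_+/m_j\}.$$
For $j\ge1$, define $f^j_t$ for $T_{j-1}\le t\le T_j$ by (5), taking as $f^j_{T_j}$ the linear interpolation of the values of $g_j$ at the integers. If $T_j=\infty$, use the infinite-horizon functions. Let
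$$a_j=f^j_{T_{j-1}}\bigl(A_{T_{j-1}}-m_{j-1}\bigr).$$
Jensen's inequality, the Markov property and Lemma 4(b) give
$$a_j\ge\mathrm E\bigl(f^j_{T_{j-1}}(S_{T_{j-1}})\bigm|\text{survival until }T_{j-1}\bigr)\ge\frac{P_{T_j}}{8P_{T_{j-1}}}. \tag{17}$$

For $T_{j-1}\le t<T_j$, define
$$W_t=\frac{f^j_t(R_t)}{a_1\cdots a_j},$$
so that $W_0=1$. By Lemma 3, $-W$ is a supermartingale inside each block. At the end of a block, admissibility gives $f^{j+1}_{T_j}/a_{j+1}\ge g_j\ge f^j_{T_j}$, so passing to the next block can only increase $W$. Thus $Z-W$ is a supermartingale starting at 0, and Learner can guarantee $Z_t\le W_t$.

Then $W_t>0$, so $R_t<A_t$. In block $j$, (17) gives $\ln W_t\le j^2+j\ln8+1$, and we have $j\le\sqrt{U_t}+1$. The bound on $B^k_t$ follows.

(b) The Simpleton always predicts 0. Reality chooses $\omega_t=0$ if $d_t=1$, and $\omega_t=1$ otherwise. By coherence, $(p_t-\omega_t)^2\ge1/4$. Also $d_t\zeta_t\ge\zeta_t$, so
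$$\zeta_1+\dots+\zeta_t\le R_t<A_t\qquad(t\le T). \tag{18}$$
Thus the outcomes form a surviving path of the walk, and the Metoffice can exploit this.

For $\zeta\in\{-1,1\}^T$, let $D(\zeta)=\max_{t\le T}(\zeta_1+\dots+\zeta_t-A_t+1)_+$. Put
$$\theta=(1+U_T)^{-1/2},\qquad \kappa=\frac{\ln\cosh\theta}{\theta^2}\in\Bigl[\frac12-\frac{\theta^2}{12},\frac12\Bigr].$$
Let $Q$ be the distribution on $\{-1,1\}^T$ proportional to $e^{-\theta D}$. Changing one coordinate changes $D$ by at most 2. So the conditional $Q$-probability of $\zeta_t$ given the past has the form $e^{x_t\zeta_t}/(2\cosh x_t)$, where $x_t$ depends only on the past and $|x_t|\le\theta$.

The Metoffice announces $q_t=\frac12-\kappa x_t$. Since $\ln\cosh x\ge\kappa x^2$ for $|x|\le\theta$,
$$B_T\ge\sum_{t=1}^T(\kappa x_t\zeta_t-\kappa^2x_t^2)\ge\kappa\sum_{t=1}^T(x_t\zeta_t-\ln\cosh x_t)=\kappa\ln\bigl(2^TQ(\zeta)\bigr).$$
By (18), $D(\zeta)=0$. So $2^TQ(\zeta)=1/\mathrm Ee^{-\theta D}$, where the expectation is over uniform signs. By Lemma 4(a),
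$$\mathrm Ee^{-\theta D}=(1-e^{-\theta})\sum_{L\ge0}e^{-\theta L}\Pr(D\le L)\le\frac{P_T}{1-e^{-\theta}}\le\frac{2P_T}\theta .$$
Hence
$$B_T\ge\kappa U_T-\kappa\ln\frac2\theta\ge\frac12U_T-\frac1{12}-\frac12\ln2-\frac14\ln(1+U_T),$$
which implies (b). □

**Corollary 11.** *Let $c\ge0$. Let $\nu(c)$ be the least positive zero of $\nu\mapsto\mathcal D_\nu(-c)$, where $\mathcal D_\nu$ is the parabolic cylinder function; in particular, $\nu(0)=1$. For fixed $K$ and $M=1$, consider the deterministic strategies that guarantee $R_t<\lceil c\sqrt t\rceil+1$ for all $t$. Their least worst-case Brier regret at step $T$ is*
$$\Bigl(\frac{\nu(c)}4+o(1)\Bigr)\ln T,$$
*and a single strategy attains this asymptotics.*

*Proof.* For this barrier, $P_T=\Pr(S_t<c\sqrt t+1\text{ for all }t\le T)$. By [7, Theorem 3], this probability is asymptotic to a positive constant times $T^{-\nu(c)/2}$. Apply Theorem 10. □

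### 4.4 Discussion of the Bounds

The closest earlier result is Theorem 12 of [5], which comes with no lower bound. Its proof follows Theorem 8 there, and so gives an error regret with main term $\sqrt{2T\ln(K+M)+5T\ln\ln T}$. Bound (1) halves the leading coefficient when $\ln M$ dominates, and replaces 5 by 2 when $\ln\ln T$ dominates. Its error regret does not depend on $K$, and its Brier regret does not depend on $M$.

For finitely many mixable proper losses, one forecast can have bounded regret under all of them [4]. Recent work studies such questions under the name of omniprediction. Liu, Luo and Ratliff [13] give a randomized forecaster that competes with a finite class $\mathcal F$ of predictors in a game of $T$ steps. Its regret is $O(\ln|\mathcal F|)$ for the square loss and $O(\sqrt{T\ln|\mathcal F|})$ for each loss in a fixed finite class of bounded losses. Such a forecaster, followed by thresholding at $1/2$, is a randomized strategy in our sense. Theorem 8 shows that for the square and zero-one losses these two rates cannot hold at all $T$ simultaneously. Two predictors suffice for this, and one of them is constant.

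Frongillo, Luo, Mehta and Schneider [10] obtain Brier regret $O(\ln T)$ together with error regret $O(\sqrt T)$ against constant forecasts. The conflict is invisible in their setting, because there the Brier loss alone already requires regret of order $\ln T$.

For a single loss function, it is known that very small regret to one comparator increases the regret to the others [9]. Our two regrets concern different components of the prediction, and they interact only through coherence.

Square-root boundaries of random walks determine the optimal anytime regret for two experts [11]. That paper also proves an iterated logarithm lower bound for the *realized* loss of a sampled expert. Our lower bounds concern expected losses, for which $O(\sqrt T)$ is attainable without coherence. Game-theoretic treatments of the integral test itself are given in [16, 1]. The step leading to (18) is in the spirit of Cover's analysis of binary prediction [6], and $Q$ is a smoothed form of Doob's conditioning of a walk on survival.

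Theorems 7–9 cover randomized strategies, but Theorem 10(b) does not. We do not know the exact coefficient of $\ln T$ in Corollary 11 for randomized strategies, or for two or more Simpletons.
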